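# The optimal number of iterations for sampling the lattice intrinsic conditional autoregressive model with centering on the fly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferreira (2019) showed that local Gibbs updates followed by centering on the fly converge to the sum-zero intrinsic conditional autoregressive distribution. We determine how quickly any sampler built from local linear updates and centering can approach that limit. We consider a square lattice of $n$ sites with weights between two positive constants. An iteration is one simultaneous nearest-neighbor update, with arbitrary precomputed coefficients, followed by the centering of $k\le n$ vectors. For $k\ge1$, the least number of iterations that gives total variation error $\varepsilon\le1/2$ has order $\min\{(n\log(n/\varepsilon)/k)^{1/3},(n/k)^{1/2}\}$. Thus, for fixed $\varepsilon>0$, one centering per iteration lowers the optimal order from $n^{1/2}$ to $(n\log n)^{1/3}$, and no further. For exact simulation it does not lower the order at all. The exponent $1/3$ persists for nonlinear samplers: if centering is replaced by an arbitrary global message of $b\le n$ bits, the optimal order for fixed error is $(n/b)^{1/3}$.

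*Key words and phrases.* Canonical correlations, ICAR models, lower bounds, Markov random fields, parallel simulation.

## 1 Introduction

Samplers for the intrinsic conditional autoregressive (ICAR) model of Besag and Kooperberg (1995) commonly alternate two operations. Each random effect is updated from its neighbors, and then the overall mean is subtracted. The second operation is called centering on the fly. Ferreira (2019) wrote this sampler as a first-order vector autoregression, or VAR(1), and identified its limit as $N(\mathbf 0,\tau^{-1}\mathbf H^+)$, where $\tau\mathbf H$ is the ICAR precision matrix. This is the sum-zero distribution of Keefe, Ferreira and Franck (2018). Here we ask how soon the same two kinds of operation can produce that distribution.

In the Gibbs sampler, centering has no effect on contrasts and could be postponed to the last iteration. However, it is the only step that carries information across the whole map. We show that it can be used to accelerate convergence, and we find the largest possible acceleration. On a square lattice with $n$ sites and comparable weights, the optimal number of iterations for a fixed positive error has order $n^{1/2}$ if centering is postponed. With one centering per iteration, the optimal order is $(n\log n)^{1/3}$. Our lower bound allows unlimited memory and coefficients that vary with the site and the iteration. The matching sampler stores a bounded number of values per site. We do not count the cost of computing its coefficients from $\mathbf H$.

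On this lattice the Gibbs sampler has relaxation time of order $n$. Overrelaxation (Adler, 1981) and polynomial acceleration (Fox and Parker, 2017) reduce the order to $n^{1/2}$, which is the best that we know of for samplers of this type. Multigrid Monte Carlo (Goodman and Sokal, 1989) and sparse Cholesky sampling (Rue, 2001) use many long-range operations, so their steps are not iterations in our sense.

The closest lower bounds come from parallel computing. Feng, Sun and Yin (2017) used long-range correlation to obtain lower bounds for samplers with no global operation. The exponent $1/3$ is known for deterministic tasks, such as finding a maximum, on a mesh with a broadcast channel (Stout, 1983, Bokhari, 1984). Those tasks concern a single global summary, whereas here a global mean takes only one iteration. Our lower bound instead counts the independent long-range correlations that a sampler must create. It must count even very weak ones, and these are the source of the logarithm.

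Section 2 specifies the model and Section 3 defines the samplers. Section 4 states and proves the two theorems. Section 5 discusses their scope, and the Appendix proves the auxiliary results.

## 2 Intrinsic conditional autoregressive model on a lattice

Let $\Omega=\{1,\dots,L\}^2$, with $L\ge2$ and $n=L^2$. Horizontally or vertically adjacent sites are neighbors. The edge between neighbors $i$ and $j$ has weight $g_{ij}=g_{ji}\in[1,\kappa]$, and no other regularity is assumed. The symmetric matrix $\mathbf H$ is defined by

$$\mathcal E(u)=u'\mathbf Hu=\sum_{\text{edges}}g_{ij}(u_i-u_j)^2 .$$

Rescaling allows us to set $\tau=1$. The target is then $\pi=N(\mathbf 0,\mathbf H^+)$, where $\mathbf H^+$ is the Moore–Penrose inverse. Centering is multiplication by $\mathbf P=\mathbf I-n^{-1}\mathbf 1\mathbf 1'$.

Orient the edges and put $(\nabla u)_{ij}=g_{ij}^{1/2}(u_i-u_j)$, so that $\mathbf H=\nabla'\nabla$. If $\xi$ is a standard Gaussian vector indexed by edges, then $\mathbf H^+\nabla'\xi\sim\pi$. Each edge is *owned* by its left or lower endpoint.

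A vector $u$ is *harmonic* on a set if $\mathbf Hu$ vanishes there. A *contrast on* $S$ is a linear combination of coordinates in $S$ whose coefficients sum to zero. Expanding edge by edge shows that the pointwise product of two vectors satisfies

$$\mathcal E(\zeta u)=\sum_i\zeta_i^2u_i(\mathbf Hu)_i+\sum_{\text{edges}}g_{ij}u_iu_j(\zeta_i-\zeta_j)^2. \tag{1}$$

We write $d$ for the $\ell^\infty$ distance on $\Omega$, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_j$ for the $j$th largest singular value. The positive constants $c,C,C_0,\dots$ depend only on $\kappa$. Unnumbered constants may change from line to line.

## 3 Local samplers with centering on the fly

Let each site store $q$ real numbers, called registers. Each register defines a vector in $\mathbb R^\Omega$.

**Algorithm 3.1 (Linear sampler with $k$ centerings).**

1. *Give the registers deterministic initial values.*
2. *Simultaneously at all sites, replace the registers by affine functions of the registers at that site and its neighbors, and of new independent standard Gaussian variables drawn at that site.*
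3. *Multiply each of the first $k$ register vectors by $\mathbf P$.*
4. *Return to Step 2.*

The coefficients may depend on $\mathbf H$, the site and the iteration. If they do not depend on the iteration, the registers form a VAR(1) process and we call the sampler *homogeneous*.

Let $X_t$ be a designated register vector after $t$ iterations. The output is $\phi_t=\mathbf PX_t$, so $k=0$ means that only the output is centered. Let $\delta_t$ be the total variation distance between the law of $\phi_t$ and $\pi$.

The sampler of Ferreira (2019), with the sites in checkerboard order, has $q=k=1$ and takes two iterations per sweep. The additional centering between the two colors does not change its output.

We also consider nonlinear samplers. A real number can encode an entire field, so for these samplers we measure the global step in bits.

**Algorithm 3.2 (General sampler with $b$-bit messages).**

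1. *Give each site a deterministic initial state in an arbitrary measurable space.*
2. *Simultaneously at all sites, replace the state by a measurable function of the states at that site and its neighbors, of all earlier messages, and of new independent random numbers drawn at that site.*
3. *Send to all sites a message of $b$ bits, which may be any measurable function of all the states.*
4. *Return to Step 2.*

Here the $i$th coordinate of $X_t$ is a measurable real function of the state at site $i$. We define $\phi_t$ and $\delta_t$ as before.

Algorithm 3.1 restricts the form of the output covariance. Let $\xi$ collect the Gaussian variables drawn in the first $T$ iterations, and let $m$ collect the $kT$ means subtracted. Treating $m$ as an external input gives $X_T=\mu+\mathbf K\xi+\mathbf Am$, where row $i$ of $\mathbf K$ involves only variables drawn within distance $T$ of $i$. The vector $m$ is itself affine in $\xi$, say $m=m_0+\mathbf B\xi$. Hence $X_T$ is Gaussian with

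$$\operatorname{Cov}(X_T)=\mathbf K\mathbf K'+\{\mathbf A\mathbf B(\mathbf K+\mathbf A\mathbf B)'+\mathbf K\mathbf B'\mathbf A'\}. \tag{2}$$

The first term vanishes at distances greater than $2T$. The second has rank at most $2kT$.

## 4 Optimal number of iterations

For $0\le\varepsilon\le1/2$, put $T_0(\varepsilon)=n^{1/2}$ and

$$T_k(\varepsilon)=\min\left\{\left(\frac{n\log(n/\varepsilon)}{k}\right)^{1/3},\left(\frac nk\right)^{1/2}\right\},\qquad 1\le k\le n,$$

where $\log(n/0)=\infty$.

**Theorem 4.1.** *Consider the model of Section 2 and linear samplers with $k$ centerings, where $0\le k\le n$.*

*(a) For every such sampler and every $\varepsilon\in[0,1/2]$, if $\delta_T\le\varepsilon$ then $T\ge cT_k(\varepsilon)$.*

*(b) There is one such sampler, with at most $C(k+1)$ registers, for which $\delta_t\le\varepsilon$ for all initial values, all $\varepsilon\in[0,1/2]$ and all $t\ge CT_k(\varepsilon)$. In particular, its limiting distribution is exactly $\pi$.*

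*(c) For each $\varepsilon\in[0,1/2]$ there is a homogeneous sampler, possibly with more registers, for which $\delta_t\le\varepsilon$ for all initial values and all $t\ge CT_k(\varepsilon)$.*

**Theorem 4.2.** *Consider the model of Section 2. Let $1\le b\le n$ and $\exp(-n^{1/3})\le\varepsilon\le1/2$. The least $T$ for which some general sampler with $b$-bit messages has $\delta_T\le\varepsilon$ lies between $c(n/b)^{1/3}$ and $C(n/b)^{1/3}$.*

The proofs use two standard facts and five lemmas.

**Auxiliary Fact 4.1.** *Let $\delta$ be the total variation distance between $N(\mu,\mathbf I+\mathbf Z)$ and $N(\mathbf 0,\mathbf I)$, in any dimension. If $\delta\le1/2$, then $\|\mathbf Z\|_F^2\le C\delta$. If $\mu=\mathbf 0$ and $\|\mathbf Z\|_F\le1/2$, then $\delta\le\|\mathbf Z\|_F/2$.*

**Auxiliary Fact 4.2 (Horn and Johnson, 1991, Chapter 3).** *If $\mathbf B$ has rank at most $r$, then $\|\mathbf A-\mathbf B\|_F^2\ge\sum_{j>r}\sigma_j(\mathbf A)^2$. Also, for any conformable matrices, $\prod_{j\le p}\sigma_j(\mathbf A\mathbf B)\le\prod_{j\le p}\sigma_j(\mathbf A)\sigma_j(\mathbf B)$.*

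The first lemma is the main step in both lower bounds.

**Lemma 4.1.** *Let $w$ and $R$ be integers with $1\le w\le R\le L/64$. There are sets $S_1,S_2$ with $d(S_1,S_2)>R$, an integer $M\ge cn/(Rw)$, contrasts $U_1,\dots,U_M$ on $S_1$, and contrasts $V_1,\dots,V_M$ on $S_2$ with the following property. Under $\pi$, the pairs $(U_j,V_j)$ are independent, have unit variances, and have correlations in $[e^{-C_1R/w},1)$.*

The second lemma concerns covariances of the form (2), which also occur in the full-scale approximation of Sang and Huang (2012).

**Lemma 4.2.** *There is $C_0\ge64$ such that the following holds for integers $1\le R\le L/C_0$. Let $X$ be Gaussian, with covariance the sum of a matrix that vanishes at distances greater than $R$ and a matrix of rank at most $r$. If the law of $\mathbf PX$ is within $\varepsilon\le1/2$ of $\pi$ in total variation, then*

$$r\ge c\,\frac n{R^2}\min\left\{R,\ \log\frac{n}{R^2\varepsilon}\right\}.$$

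For the upper bound, fix an integer $1\le s\le L/8$. Cut $\Omega$ into $s\times s$ tiles, allowing smaller tiles along two sides. There are at most $4n/s^2$ tiles. For a tile $Q$, let $Q_t=\{i\in\Omega:d(i,Q)\le t\}$, and let $\mathbf J_Q$ be the coordinate projection onto the edges owned by sites of $Q$. Let $\mathbf G_Q$ be the inverse of the principal submatrix of $\mathbf H$ on $Q_{3s}\ne\Omega$, extended by zeros. Put

$$\Theta=\nabla\mathbf H^+\nabla',\qquad\Theta_Q=\Theta-\nabla\mathbf G_Q\nabla'.$$

The matrix $\Theta$ is the orthogonal projection onto the range of $\nabla$. Likewise, $\nabla\mathbf G_Q\nabla'$ projects onto the gradients of vectors supported in $Q_{3s}$. Therefore $\Theta_Q$ projects onto the gradients of vectors harmonic on $Q_{3s}$.

**Lemma 4.3.** *We have $\sigma_j(\mathbf J_Q\Theta_Q)\le Ce^{-cj}$ for all $j$, and $\sigma_j(\mathbf J_Q\Theta_Q)=0$ for $j>Cs$.*

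This is a lattice counterpart of local approximation estimates for elliptic equations, developed by Babuška and Lipton (2011) and sharpened by Ma (2023) and Hauck, Ma and Peterseim (2026). We claim no novelty for the rate. Our use of local singular vectors follows Babuška and Lipton.

**Lemma 4.4.** *Let $\mathbf M$ be a positive definite matrix indexed by a rectangle with sides at most $s$, whose off-diagonal entries vanish except between neighbors. The map $v\mapsto\mathbf M^{-1}v$ can be computed in $Cs$ applications of Step 2 of Algorithm 3.1, with $C$ registers at each site of the rectangle.*

**Lemma 4.5.** *For each integer $s\ge2$ there is a polynomial $F$ of degree at most $2s$, with $F(0)=1$, such that the positive eigenvalues $\lambda_j$ of $\mathbf H$ satisfy $0\le F(\lambda_j)<1$ and*

$$-\sum_j\log\{1-F(\lambda_j)\}\le Cn/s^2.$$

**Proof of Theorem 4.1.** *Part (a).* We have $T\ge1$ because $\delta_0=1$. Put $R=2T$. Since $T_k(\varepsilon)\le L$, we may assume that $R\le L/C_0$ and $R\le T_k(\varepsilon)$. By (2), Lemma 4.2 applies with $r=2kT$. For $k=0$ this is a contradiction.

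For $k\ge1$ and $\varepsilon>0$, put $\ell=\log(n/\varepsilon)$. Then $R\le(n\ell)^{1/3}$, so

$$\log\frac n{R^2\varepsilon}\ge\ell-\frac23(\log n+\log\ell)\ge\frac{\ell-2\log\ell}3\ge\frac\ell{12}.$$

Hence $kT\ge c(n/T^2)\min\{T,\ell\}$. This also holds for $\varepsilon=0$, with $\ell=\infty$. Thus $kT^2\ge cn$ or $kT^3\ge cn\ell$, which proves (a).

*Part (b).* For each integer $s\ge1$ we construct a block of at most $Cs$ iterations. A block begins by clearing its working registers and drawing a standard Gaussian vector $\xi$ on the edges.

If $s>L/8$, add one to the first diagonal entry of $\mathbf H$ to obtain $\mathbf M$. Solve $\mathbf MX=\nabla'\xi$ by Lemma 4.4. Summing these equations shows that the first coordinate of $X$ is zero. Hence $\mathbf HX=\nabla'\xi$ and $\mathbf PX\sim\pi$. This block uses no centering, so it also settles the case $k=0$.

Now let $k\ge1$ and $s\le L/8$, and put $m=\lfloor ks^3/n\rfloor$. For each tile, take the first $m$ left singular vectors of $\mathbf J_Q\Theta_Q$, omitting any with singular value zero. Let $\Pi_Q$ project onto their span. Over all tiles, these vectors form an orthonormal family $e_1,\dots,e_r$ with $r\le4ks$. The block computes

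$$X=\sum_{j=1}^r(e_j'\xi)\,\mathbf H^+\nabla'e_j+\sum_Q\mathbf G_Q\nabla'(\mathbf J_Q-\Pi_Q)\xi. \tag{3}$$

One centering makes $e_j'\xi$ available at every site. Each site computes the part of this inner product that comes from its own edges. It writes $n$ times that part into two registers, of which only one is centered. At the next iteration the difference of the two registers is $e_j'\xi$.

Therefore, in $\lceil r/k\rceil+C\le Cs$ iterations, the sites can accumulate both the first sum in (3) and the vector $\xi-\sum_j(e_j'\xi)e_j$. The restriction of this vector to the edges owned by $Q$ is $(\mathbf J_Q-\Pi_Q)\xi$. Lemma 4.4, applied to all the rectangles $Q_{3s}$ simultaneously, gives the second sum in $Cs$ further iterations. Each site lies in a bounded number of these rectangles, so $Ck$ registers suffice.

To bound the error, apply $\nabla$ to (3) and use $\sum_Q\mathbf J_Q=\mathbf I$:

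$$\nabla X=(\Theta-\Delta)\xi,\qquad\Delta=\sum_Q\Theta_Q(\mathbf J_Q-\Pi_Q).$$

The summands of $\Delta$ occupy disjoint sets of columns. By Lemma 4.3,

$$\|\Delta\|_F^2=\sum_Q\sum_{j>m}\sigma_j(\mathbf J_Q\Theta_Q)^2\le Cne^{-cm},$$

and $\Delta=\mathbf 0$ if $m\ge Cs$.

The map $\nabla$ is injective on sum-zero vectors and carries $\pi$ to the standard Gaussian law on its range. The covariance of $\nabla X$ differs from $\Theta$ by at most $2\|\Delta\|_F+\|\Delta\|_F^2$ in Frobenius norm. Hence the law of $\mathbf PX$ is within $6\|\Delta\|_F$ of $\pi$. This follows from Auxiliary Fact 4.1 when $\|\Delta\|_F\le1/6$, and is trivial otherwise. The error of the block is thus at most

$$Cn^{1/2}\exp(-cks^3/n), \tag{4}$$

and it is zero when $ks^2\ge Cn$. In particular, the error is at most $\varepsilon$ whenever $s\ge CT_k(\varepsilon)$.

Run the blocks for $s=1,2,4,\dots$, keeping the result of the last completed block in the output register. Block $s$ ends by iteration $Cs$, which proves (b).

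*Part (c).* Fix a block with $s$ of order $T_k(\varepsilon)$ and error at most $\varepsilon$. Its result has the form $\mathbf K\xi+\sum_{j\le r}z_ju_j$, where $z_j=e_j'\xi$ and the $u_j$ are fixed vectors. For $s>L/8$ we take $r=0$. Row $i$ of $\mathbf K$ involves only edges within $Cs$ lattice steps of $i$. Since $\mathbf Ke_j=\mathbf 0$, the $z_j$ are independent of $\mathbf K\xi$. They may therefore be replaced by separately drawn standard Gaussian variables.

Now draw a new $\xi$ at every iteration. Pass its entries between neighbors in registers indexed by edge and age, up to a fixed age $a=\lceil Cs\rceil$. At time $t$, each site can then form its coordinate of $\mathbf K\xi_{t-a}$.

At every iteration, also fill the $k$ centered registers with separate standard Gaussian noise, and keep uncentered copies. The differences, multiplied by $n^{1/2}$, are $k$ independent standard Gaussian variables known to all sites. Each site stores the latest $r$ of these and uses them as the $z_j$. None of these rules depends on $t$, and after $Cs$ iterations the output has the law of the block. □

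**Proof of Theorem 4.2.** Both directions use ideas from the theory of common information (Wyner, 1975).

*Lower bound.* Suppose that $\delta_T\le1/2$, so $T\ge1$. We may assume that $T/L$ is less than a small constant. Apply Lemma 4.1 with $w=R=2T$. It gives vectors $U,V$ of length $M\ge cn/T^2$, with correlations at least $\rho=e^{-C_1}$. By our assumption, $M$ exceeds any prescribed constant.

Let $A_0=\{U'V\ge\rho M/2\}$. Each $U_jV_j$ has variance at most two, so Chebyshev's inequality gives $\pi(A_0)\ge9/10$. Let $\gamma$ be the standard Gaussian law on $\mathbb R^M$. Under $\gamma\otimes\gamma$, the mean of $e^{\theta U'V}$ is $(1-\theta^2)^{-M/2}\le e^{\theta^2M}$ for $0\le\theta\le1/2$. Taking $\theta=\rho/4$ gives $(\gamma\otimes\gamma)(A_0)\le e^{-\rho^2M/16}$.

There are $J=2^{bT}$ message sequences. For each sequence $h$, let $\nu_h$ be the law of $(U,V)$ when the sampler is run with its messages replaced by $h$. This modified run agrees with the actual run on the event that the actual messages are $h$. The actual law $\nu$ therefore satisfies $\nu\le\sum_h\nu_h$. In a modified run, $U$ and $V$ depend on disjoint sets of random numbers. Thus each $\nu_h$ is the product of its two marginals.

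For each of these $2J$ marginals, choose a $\gamma$-null set that carries its singular part. Add the set on which the density of its absolutely continuous part exceeds $10J$. The union has $\gamma$-measure at most $1/(10J)$. Obtain $A$ from $A_0$ by removing every point whose corresponding coordinate, $U$ or $V$, lies in one of these unions.

Both marginals under $\pi$ equal $\gamma$, so $\pi(A)\ge7/10$. Consequently,

$$\frac15\le\nu(A)\le J(10J)^2e^{-\rho^2M/16}.$$

Since $bT\ge1$, this gives $bT\ge cM\ge cn/T^2$.

*Upper bound.* Take $F$ from Lemma 4.5 with $s=\lceil(n/b)^{1/3}\rceil+1$. Then $p(\lambda)=\{1-F(\lambda)\}/\lambda$ is a polynomial, so $Y=p(\mathbf H)\nabla'\xi$ can be computed in $Cs$ iterations without messages. Its covariance is $\{\mathbf I-F(\mathbf H)\}^2\mathbf H^+$. Let $Z$ be an independent mean-zero Gaussian vector with covariance $\mathbf H^+-\operatorname{Cov}(Y)$, so that $Y+Z\sim\pi$.

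Let $f_z$ be the density of $Y+z$ with respect to $\pi$. Then $Ef_Z=1$. A Gaussian integral in each eigendirection gives

$$E\int f_Z^2\,d\pi=\prod_j\{1-F(\lambda_j)\}^{-2}\le e^{Cn/s^2}.$$

For independent copies $Z_1,\dots,Z_J$, it follows that

$$E\int\Big(J^{-1}\sum_hf_{Z_h}-1\Big)^2d\pi\le J^{-1}e^{Cn/s^2}.$$

Take $\log_2J=\lceil Cn/s^2+2\log_2(1/\varepsilon)\rceil$. By the Cauchy–Schwarz inequality, there are fixed vectors $z_1,\dots,z_J$ such that the law of $Y+z_h$, with $h$ uniform, is within $\varepsilon$ of $\pi$. One site draws $h$, which is sent in $\lceil b^{-1}\log_2J\rceil\le C(n/b)^{1/3}$ messages. Each site then adds its coordinate of $z_h$. □

## 5 Discussion

With one centering per iteration, Theorem 4.1 gives the optimal order $(n\log n)^{1/3}$ for every error between $1/2$ and a fixed negative power of $n$. The order increases to $n^{1/2}$ as the error decreases to $\exp(-n^{1/2})$. At that point exact simulation costs no more in order, and a single centering no longer helps. Theorem 4.2 shows that nonlinear samplers with one-bit messages can remove the logarithm but cannot improve the exponent.

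These results count rounds of communication, so a sweep in a highly sequential order counts as many iterations. They concern the ICAR distribution itself, as does the theorem of Ferreira (2019), and not a posterior distribution. We have not optimized constants and do not claim a practical advantage over direct or multigrid methods. In particular, the sampler in Theorem 4.2 stores a very large table.

Two questions remain open. One is whether a homogeneous sampler with a bounded number of registers can attain the order in Theorem 4.1. The other is the optimal order for irregular maps.

## Appendix: Proofs of auxiliary results

**Proof of Auxiliary Fact 4.1.** Let $\lambda_j$ be the eigenvalues of $\mathbf I+\mathbf Z$. The Hellinger affinity is at least $1-\delta$ and at most $\prod_j\{2\lambda_j^{1/2}/(1+\lambda_j)\}^{1/2}$. For $\delta\le1/2$ this gives

$$\sum_j\log\frac{1+\lambda_j}{2\lambda_j^{1/2}}\le4\delta\le2.$$

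The terms are nonnegative, so every $\lambda_j$ lies in a fixed compact subset of $(0,\infty)$. There each term is at least $c(\lambda_j-1)^2$, which proves the first claim. The second follows from Pinsker's inequality and the bound $z-\log(1+z)\le z^2$ for $|z|\le1/2$. □

**Proof of Lemma 4.1.** Put $W=4R$. Let $S_1$ consist of the columns whose index is an odd multiple of $W$, and $S_2$ of those whose index is an even multiple.

*Step 1: canonical correlations.* Write the Schur complement of $\mathbf H$ onto $S=S_1\cup S_2$ as

$$\Lambda=\begin{pmatrix}\Lambda_1&-\Gamma\\-\Gamma'&\Lambda_2\end{pmatrix}.$$

The form $v'\Lambda v$ is the least value of $\mathcal E$ over extensions of $v$ to $\Omega$. Its kernel consists of the constants, so $\Lambda_1$ and $\Lambda_2$ are positive definite. Under $\pi$, the vector $\phi_S$ modulo constants has density proportional to $\exp(-v'\Lambda v/2)$.

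Let $\rho_j$ be the singular values of $\Lambda_1^{-1/2}\Gamma\Lambda_2^{-1/2}$, with orthonormal singular bases $a_j$ and $b_j$. Since $\Lambda$ is positive semidefinite with kernel spanned by $\mathbf 1$, we have $1=\rho_1>\rho_2$, with $a_1\propto\Lambda_1^{1/2}\mathbf 1$ and $b_1\propto\Lambda_2^{1/2}\mathbf 1$.

In the coordinates $x_j=a_j'\Lambda_1^{1/2}\phi_{S_1}$ and $y_j=b_j'\Lambda_2^{1/2}\phi_{S_2}$, the form is $\sum x_j^2+\sum y_j^2-2\sum\rho_jx_jy_j$. Thus, for $j\ge2$, the $(x_j,y_j)$ are independent pairs of contrasts with correlations $\rho_j$.

Let $M_0=\lfloor L/(4W)\rfloor\lfloor L/(10w)\rfloor$. We shall prove that

$$\rho_1\cdots\rho_{M_0}\ge\exp(-CM_0W/w). \tag{5}$$

Since $\rho_j\le1$, this implies $\rho_{M+1}\ge e^{-2CW/w}$ for $M=\lfloor M_0/2\rfloor$. The pairs numbered $2,\dots,M+1$, once standardized, then prove the lemma.

*Step 2: test vectors.* Consider the $M_0$ points

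$$(x_0,y_0)=\big((4j+1)W,\ (10l+5)w\big),\qquad0\le j<\lfloor L/(4W)\rfloor,\quad0\le l<\lfloor L/(10w)\rfloor.$$

To each such point $z$ attach the function $\min\{1,(2-d(\cdot,z)/(2w))_+\}$. It has energy $\mathcal E$ at most $C$, and its support meets $S$ only in column $x_0$. Different supports are disjoint and not adjacent. Let the columns of $\mathbf F_1$ be the restrictions of these functions to $S_1$. Define $\mathbf F_2$ on $S_2$ in the same way from the points $(x_0+W,y_0)$.

The variational description of $\Lambda$ gives $\mathbf F_i'\Lambda_i\mathbf F_i\preceq C\mathbf I$. By Auxiliary Fact 4.2,

$$|\det(\mathbf F_1'\Gamma\mathbf F_2)|\le C^{M_0}\rho_1\cdots\rho_{M_0}. \tag{6}$$

The matrix $\Gamma$ couples only consecutive columns of $S$. Hence $\mathbf F_1'\Gamma\mathbf F_2$ is block diagonal, with one block for each $x_0$.

*Step 3: separation into corridors.* Fix $x_0$. For a set $O$ of sites strictly between columns $x_0$ and $x_0+W$, put

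$$\Gamma^O(a,b)=\mathbf H_{aO}\mathbf H_{OO}^{-1}\mathbf H_{Ob},$$

where $a$ lies in the left column and $b$ in the right column. When $O$ is the whole strip between the columns, $\Gamma^O(a,b)=\Gamma(a,b)$. For sites $a_1<\dots<a_p$ and $b_1<\dots<b_p$, ordered by height,

$$\det[\Gamma^O(a_i,b_j)]=\sum_\alpha g(\alpha)\det[(\mathbf H_{OO}^{-1})_{\alpha\alpha}]. \tag{7}$$

The sum is over families $\alpha$ of disjoint self-avoiding paths from $a_i$ to $b_i$ through $O$. The factor $g(\alpha)$ is the product of their edge weights, and the submatrix is indexed by their interior sites.

This is the path formula of Curtis, Ingerman and Morrow (1998); see also Fomin (2001). To verify it, expand

$$\det\begin{pmatrix}\mathbf 0&\mathbf H_{aO}\\\mathbf H_{Ob}&\mathbf H_{OO}\end{pmatrix}=(-1)^p\det(\mathbf H_{OO})\det[\Gamma^O(a_i,b_j)]$$

over permutations. Each nonzero term consists of $p$ disjoint crossing paths and a permutation of the remaining sites. By planarity, the path from $a_i$ ends at $b_i$. A family $\alpha$ therefore contributes $(-1)^pg(\alpha)\det(\mathbf H_{O\setminus\alpha,O\setminus\alpha})$. Jacobi's identity for complementary minors now gives (7).

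For each $y_0$, define the corridor

$$D=\{(x,y):x_0-2w<x<x_0+W+2w,\ |y-y_0|<2w\}.$$

Let $A$ and $B$ be its intersections with columns $x_0$ and $x_0+W$, and let $D^\circ$ be its part strictly between them. Different corridors are not adjacent.

Expand the determinant of the block for $x_0$ by multilinearity. The test vectors are nonnegative and have ordered disjoint supports, so (7) shows that all terms are nonnegative. Keep only the families in which each path joins $A$ to $B$ through its own set $D^\circ$. The test vectors equal one at the endpoints of these paths.

Let $O$ be the whole strip and let $O'$ be the union of the sets $D^\circ$ in it. Then $(\mathbf H_{OO}^{-1})_{O'O'}\succeq\mathbf H_{O'O'}^{-1}$, and the matrix on the right is block diagonal over corridors. So each retained minor in (7) is at least the product of the corresponding minors for the individual corridors. Sum over paths, use (7) with $p=1$ in each corridor, and multiply over $x_0$. This gives

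$$\det(\mathbf F_1'\Gamma\mathbf F_2)\ge\prod_{\text{corridors}}\ \sum_{a\in A,\,b\in B}\Gamma^{D^\circ}(a,b). \tag{8}$$

*Step 4: one corridor.* We use a discrete form of Moser's (1961) logarithmic estimate. Let $u$ equal one on $B$, vanish outside $D$, and be harmonic on $D\setminus B$. By the maximum principle, $0<u\le1$ and $\mathbf Hu\ge0$ on $D$.

Let $D_1=\{x_0\le x\le x_0+W,\ |y-y_0|\le w\}$ and $\eta=(1-d(\cdot,D_1)/w)_+$. Then $\eta$ is supported in $D$ and $\mathcal E(\eta)\le CW/w$. Apply (1) with $\zeta=\eta/u$ on $D$ and $\zeta=0$ elsewhere. All terms on the right of (1) are nonnegative, so

$$\sum_{\text{edges in }D_1}(\log u_i-\log u_j)^2\le\sum_{\text{edges in }D_1}\frac{(u_i-u_j)^2}{u_iu_j}\le CW/w.$$

Since $\log u=0$ on $B$, the Cauchy–Schwarz inequality along rows gives

$$\sum_{|y-y_0|\le w}\{\log u(x_0,y)\}^2\le CW^2/w.$$

Hence $u\ge e^{-CW/w}$ at $w$ or more sites of $A$.

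Let $\Lambda^D$ be the Schur complement of $\mathbf H_{DD}$ onto $A\cup B$. Its $(A,B)$ block is $-\Gamma^{D^\circ}_{AB}$, so harmonicity gives $\Lambda^D_{AA}u_A=\Gamma^{D^\circ}_{AB}\mathbf 1$. Any extension of $u_A$ that vanishes outside $D$ falls to zero along the $2w$ edges to the left of each site of $A$. Therefore

$$\mathbf 1'\Gamma^{D^\circ}_{AB}\mathbf 1\ge u_A'\Gamma^{D^\circ}_{AB}\mathbf 1=u_A'\Lambda^D_{AA}u_A\ge\sum_{a\in A}\frac{u_a^2}{2w}\ge e^{-CW/w}.$$

Together with (6), (8) and $W/w\ge1$, this proves (5). □

**Proof of Lemma 4.2.** Put $N=n/R^2$, $\ell=\log(N/\varepsilon)$ and $m=\min\{R,\ell/(4C_1)\}$. For large $C_0$ we have $m\ge1$. Apply Lemma 4.1 with $w=\lceil R/m\rceil$, so that $m/2\le R/w\le m$. It gives $M\ge cNm$ pairs with correlations at least $e^{-C_1m}$.

Under $\pi$, the covariance matrix of $(U,V)$ is nonsingular and has operator norm at most two. After standardization, Auxiliary Fact 4.1 shows that the covariance of these contrasts of $X$ differs from it by at most $C\varepsilon$ in squared Frobenius norm.

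For $X$, the cross-covariance of $U$ and $V$ has rank at most $r$, because $d(S_1,S_2)>R$. Under $\pi$, it is the diagonal matrix of the correlations. If $r\le M/2$, Auxiliary Fact 4.2 therefore gives

$$(M/2)e^{-2C_1m}\le C\varepsilon.$$

This is impossible for $\varepsilon=0$. For $\varepsilon>0$ it gives $Ne^{-\ell/2}\le C\varepsilon$, that is, $(N/\varepsilon)^{1/2}\le C$. Since $N\ge C_0^2$, this fails for large $C_0$. Thus $r>M/2\ge cNm$. □

**Proof of Lemma 4.3.** We first prove a mean value inequality. If $1\le\rho\le3s$ is an integer and $u$ is harmonic at all sites within distance $\rho$ of $x$, then

$$u_x^2\le C\rho^{-2}\sum_{d(i,x)\le\rho}u_i^2. \tag{9}$$

We may assume that $\rho\ge8$. For integers $\rho/4\le t\le\rho/2$, consider the ring $\{i\in\Omega:d(i,x)=t\}$. Since $2t+1\le L$, it is connected, with at least $t$ sites and at most $8t$ edges. By the maximum principle, $|u_x|$ is at most the minimum of $|u|$ on the ring plus the sum of $|u_i-u_j|$ over its edges. Hence

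$$u_x^2\le\frac2t\sum_{\text{ring}}u_i^2+16t\sum_{\text{ring edges}}(u_i-u_j)^2.$$

Now apply (1) with $\zeta=\min\{1,(2-2d(\cdot,x)/\rho)_+\}$. It shows that the edges within distance $\rho/2$ of $x$ have total energy at most $C\rho^{-2}\sum_{d(i,x)\le\rho}u_i^2$. Averaging the last display over $t$ gives (9).

The next step adapts the trace and determinant argument of Li (1997). Let $\mathcal H_t$ consist of the restrictions to $Q_t$ of vectors harmonic on $Q_{3s}$, with the Euclidean norm. For integers $2s\le t<t+h\le3s$, the restriction map $\mathcal H_{t+h}\to\mathcal H_t$ has squared Frobenius norm

$$\sum_{x\in Q_t}\ \sup_{u\in\mathcal H_{t+h},\,\|u\|=1}u_x^2\le C\sum_{x\in Q_t}\{t+h-d(x,Q)\}^{-2}\le Cs/h.$$

Here we used (9), the bound $|Q|\le s^2$, and the fact that at most $Cs$ sites of $Q_t$ lie at each positive distance from $Q$.

For an integer $1\le p\le s$, take $h=\lfloor s/p\rfloor$, so that the last bound is at most $C_2p$. Let $j\ge4C_2p$. By the inequality of arithmetic and geometric means, the product of the first $j$ singular values of this restriction is at most $(C_2p/j)^{j/2}\le2^{-j}$.

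The restriction $\mathcal H_{3s}\to\mathcal H_{2s}$ is a product of $p$ such maps and a contraction. By Auxiliary Fact 4.2, its $j$th singular value is at most $2^{-p}$. We take $p=\min\{s,\lfloor j/(4C_2)\rfloor\}$; the bound is trivial if $p=0$.

Finally, factor $\mathbf J_Q\Theta_Q$ into three maps.

1. Write $\Theta_Q\xi=\nabla u$, with $u$ of mean zero on $Q_{3s}$, and send $\xi$ to the restriction of $u$ in $\mathcal H_{3s}$. This map has norm at most $Cs$, by the Poincaré inequality on a rectangle.
2. Restrict to $\mathcal H_{2s}$.
3. Send $u$ to $\mathbf J_Q\nabla u$. This map has norm at most $C/s$, by (1) with $\zeta=\min\{1,(2-d(\cdot,Q)/s)_+\}$.

Therefore $\sigma_j(\mathbf J_Q\Theta_Q)\le C2^{-p}$. Moreover, the values of $u$ on $Q_1$ are determined by its values on $Q_2\setminus Q_1$. So $\mathbf J_Q\Theta_Q$ has rank at most $Cs$. For $j\le Cs$ we have $p\ge cj-1$, which completes the proof. □

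**Proof of Lemma 4.4.** We use nested dissection (George, 1973). Remove the cross formed by the middle row and column, and repeat in each remaining rectangle. Rectangles at depth $j$ have sides at most $s2^{-j}$. Perform block Gaussian elimination on the crosses, deepest first, and then back substitution. All matrix coefficients are computed in advance.

When the cross of a rectangle is eliminated, the rest of that rectangle has already been eliminated and the sites bordering it have not. The cross is therefore coupled only to itself and to that border. Both the elimination step and the corresponding substitution step are linear maps among values held on the cross and the border.

These sites, with the corners of the border included, form a connected set of size at most $Cs2^{-j}$. A tour of a spanning tree is a closed walk that visits each of them at most four times. Assign one register to each visit and circulate the inputs once around the walk. Each site adds the required multiple of each input to an accumulator as it passes. This takes $Cs2^{-j}$ iterations.

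A site takes part in at most nine rectangles of a given depth, so these can be processed simultaneously with $C$ registers. The registers are reused at the next depth. Summing over $j$ gives $Cs$ iterations. □

**Proof of Lemma 4.5.** The spectrum of $\mathbf H$ lies in $[0,8\kappa]$. Write $\lambda=8\kappa\sin^2\theta$ with $0\le\theta\le\pi/2$, and take the Jackson kernel

$$F(\lambda)=\left\{\frac{\sin s\theta}{s\sin\theta}\right\}^4.$$

It is a polynomial in $\lambda$ of degree $2s-2$, with $F(0)=1$. If $s\theta\le\pi/2$, then

$$1-F\ge1-F^{1/2}=\frac2{s^2}\sum_{a,b=1}^s\sin^2\{(a-b)\theta\}\ge cs^2\lambda.$$

Otherwise $s\sin\theta\ge\sqrt2$, so $F\le\min\{1/4,C(s^2\lambda)^{-2}\}$. In both cases,

$$-\log\{1-F(\lambda)\}\le C\log\{1+(s^2\lambda)^{-2}\}.$$

For unit weights, the eigenvalues of $\mathbf H$ are

$$4\sin^2\frac{\pi a}{2L}+4\sin^2\frac{\pi b}{2L}\ge\frac{4(a^2+b^2)}n,\qquad0\le a,b<L.$$

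Eigenvalues are nondecreasing in the weights, so the $j$th smallest positive eigenvalue is at least $cj/n$. The required sum is therefore at most

$$C\int_0^\infty\log\{1+(cs^2x/n)^{-2}\}\,dx\le Cn/s^2.\qquad\square$$

## References

Adler, S. L. (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. *Physical Review D* **23**, 2901–2904.

Babuška, I. and Lipton, R. (2011). Optimal local approximation spaces for generalized finite element methods with application to multiscale problems. *Multiscale Modeling and Simulation* **9**, 373–406.

Besag, J. and Kooperberg, C. (1995). On conditional and intrinsic autoregressions. *Biometrika* **82**, 733–746.

Bokhari, S. H. (1984). Finding maximum on an array processor with a global bus. *IEEE Transactions on Computers* **33**, 133–139.

Curtis, E. B., Ingerman, D. and Morrow, J. A. (1998). Circular planar graphs and resistor networks. *Linear Algebra and its Applications* **283**, 115–150.

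Feng, W., Sun, Y. and Yin, Y. (2017). What can be sampled locally? In *Proceedings of the ACM Symposium on Principles of Distributed Computing*, 121–130.

Ferreira, M. A. R. (2019). The limiting distribution of the Gibbs sampler for the intrinsic conditional autoregressive model. *Brazilian Journal of Probability and Statistics* **33**, 734–744.

Fomin, S. (2001). Loop-erased walks and total positivity. *Transactions of the American Mathematical Society* **353**, 3563–3583.

Fox, C. and Parker, A. (2017). Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials. *Bernoulli* **23**, 3711–3743.

George, A. (1973). Nested dissection of a regular finite element mesh. *SIAM Journal on Numerical Analysis* **10**, 345–363.

Goodman, J. and Sokal, A. D. (1989). Multigrid Monte Carlo method. Conceptual foundations. *Physical Review D* **40**, 2035–2071.

Hauck, M., Ma, C. and Peterseim, D. (2026). Local approximation of $A$-harmonic functions and the super-localization conjecture. arXiv:2610.25230.

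Horn, R. A. and Johnson, C. R. (1991). *Topics in Matrix Analysis*. Cambridge: Cambridge University Press.

Keefe, M. J., Ferreira, M. A. R. and Franck, C. T. (2018). On the formal specification of sum-zero constrained intrinsic conditional autoregressive models. *Spatial Statistics* **24**, 54–65.

Li, P. (1997). Harmonic sections of polynomial growth. *Mathematical Research Letters* **4**, 35–44.

Ma, C. (2023). A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs. arXiv:2311.08761.

Moser, J. (1961). On Harnack's theorem for elliptic differential equations. *Communications on Pure and Applied Mathematics* **14**, 577–591.

Rue, H. (2001). Fast sampling of Gaussian Markov random fields. *Journal of the Royal Statistical Society, Series B* **63**, 325–338.

Sang, H. and Huang, J. Z. (2012). A full scale approximation of covariance functions for large spatial data sets. *Journal of the Royal Statistical Society, Series B* **74**, 111–132.

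Stout, Q. F. (1983). Mesh-connected computers with broadcasting. *IEEE Transactions on Computers* **32**, 826–830.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory* **21**, 163–179.
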